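# Fast and blind, but how accurate? Sharp error bounds for tuning-free IRLS under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayrink Verdun, Melnyk, Krahmer and Jung proposed a tuning-free iteratively reweighted least squares (IRLS) method for the square-root LASSO. It converges linearly to the accuracy that this estimator guarantees under adversarial noise. Under Gaussian noise of level $\sigma$ the estimator is far more accurate, and we show that the algorithm does not share this gain.

Consider $n$ samples, $p$ features and sparsity $s$, with $p/n\to\infty$, $s\log^3p=o(n)$ and regularization parameter $\lambda=3\sqrt{\log p/n}$. We construct designs with the robust null space property on which, with high probability, every limit point of the algorithm misses a coefficient of size $\Theta(\sigma\sqrt{n/\log p})$ and has prediction error $\Theta(\sigma)$. The adversarial bound is thus attained by Gaussian noise. For i.i.d. Gaussian designs and $s$ nonzero coefficients of size at least $\sigma$, we find the exact asymptotic error. Even with the best $\lambda$ in hindsight, the squared prediction error is $(3+o(1))\sigma^2(s/2n)^{2/3}$, compared with $O(\sigma^2s\log p/n)$ for the square-root LASSO. Finally, under the same null space property, a different smoothing rule reaches the accuracy of the square-root LASSO at a global linear rate, without knowing $s$.

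**Keywords:** Sparse Regression, Square-root LASSO, Iteratively Reweighted Least Squares, Lower Bounds, Oracle Inequalities, Smoothing

## 1. Introduction

A solver for a statistical estimator need not find the exact minimizer. It is enough that the optimization error be smaller than the statistical error. How small this is depends on the noise model, and in sparse regression the difference between noise models is large. Consider

$$y=X\beta_*+e,$$

where $X\in\mathbb R^{n\times p}$ has columns of Euclidean norm about one, $p\gg n$, and $\beta_*$ is $s$-sparse. In this normalization, Gaussian noise of variance $\sigma^2$ per observation is $e\sim N(0,\sigma^2I_n/n)$. Writing $\|\cdot\|$ for the Euclidean norm, we have $\|e\|\approx\sigma$, and $\|X(\beta-\beta_*)\|$ is the root mean squared in-sample prediction error.

The square-root LASSO of Belloni et al. (2011) is a minimizer $\hat\beta$ of

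$$f(\beta)=\|y-X\beta\|+\lambda\|\beta\|_1 .$$

On designs with a good null space property, and for $\lambda\sqrt s$ small, it has two kinds of guarantees. For arbitrary noise,

$$\|\hat\beta-\beta_*\|_1\lesssim \|e\|/\lambda,\qquad \|X(\hat\beta-\beta_*)\|\lesssim\|e\|. \tag{1}$$

For Gaussian noise and $\lambda\ge\lambda_0:=3\sqrt{\log p/n}$, with high probability,

$$\|\hat\beta-\beta_*\|_1\lesssim s\lambda\sigma,\qquad \|X(\hat\beta-\beta_*)\|^2\lesssim s\lambda^2\sigma^2. \tag{2}$$

Only (2) improves as samples are added. It gives a nearly minimax rate with a parameter $\lambda$ that does not depend on $\sigma$, which is the reason the estimator was introduced.

Mayrink Verdun et al. (2024), cited below as MMKJ, minimize $f$ by IRLS with an automatic smoothing rule. They prove global linear convergence until the $\ell_1$ bound in (1) is reached. They also stress that their theorem allows the small values $\lambda\asymp\sqrt{\log p/n}$ suited to random noise. It is natural to expect that a finer analysis would then improve their guarantee from (1) to (2).

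**Our contribution:** We show that **no such improvement is possible for this algorithm**, and we determine how much accuracy it loses, both in the worst case and on Gaussian designs. This does not contradict the main theorem of MMKJ, whose error bound we prove to be sharp. We then show that **the loss is caused by the smoothing rule and can be removed without changing the order of the linear rate**. Informally, our results are as follows.

**Theorem 1** *Let the noise be Gaussian, $p/n\to\infty$, $s\log^3p=o(n)$ and $\lambda=A\sqrt{\log p/n}$ with fixed $A\ge3$. Let $\bar\beta$ be any limit point of the algorithm of MMKJ, from any starting point. The following hold with probability tending to one.*

1. *For a suitable design with the null space property and a suitable $1$-sparse $\beta_*$,*
$$\|\bar\beta-\beta_*\|_\infty\asymp\sigma\sqrt{n/\log p},\qquad \|X(\bar\beta-\beta_*)\|\asymp\sigma .$$
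2. *If $X$ is i.i.d. Gaussian and $\beta_*$ has $s$ nonzero entries, each of size at least $\sigma$, then*
$$\|\bar\beta-\beta_*\|_1\sim\sqrt{\frac2\pi}\,\frac{\sigma\sqrt n}{A^2\log p},\qquad \|X(\bar\beta-\beta_*)\|\sim\frac{\sigma}{A^2\log p}.$$
*The infimum of the squared prediction error over all $\lambda>0$ is $(3+o(1))\sigma^2(s/2n)^{2/3}$.*
3. *On both designs the square-root LASSO satisfies (2). IRLS with the smoothing rule of Algorithm 1 reaches (2) at a linear rate $1-\Omega(1/p)$.*

In the first two parts the estimation error grows with the sample size.

## 2. IRLS and its limit points

We first recall the algorithm. For $\delta>0$ let $j_\delta(x)=|x|$ if $|x|\ge\delta$, and $j_\delta(x)=\frac12(x^2/\delta+\delta)$ otherwise. The smoothed objective

$$f_\delta(\beta)=j_{\lambda\delta}(\|y-X\beta\|)+\lambda\sum_{j=1}^pj_\delta(\beta_j)$$

is convex, continuously differentiable and nondecreasing in $\delta$. It satisfies

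$$f\le f_\delta\le f+\tfrac12\lambda(p+1)\delta. \tag{3}$$

With $m_k=\max\{\|y-X\beta^k\|,\lambda\delta_k\}$, one IRLS step is

$$\beta^{k+1}=\arg\min_x\ \frac{\|y-Xx\|^2}{m_k}+\lambda\sum_{j=1}^p\frac{x_j^2}{\max\{|\beta_j^k|,\delta_k\}}. \tag{4}$$

It minimizes a quadratic majorant of $f_{\delta_k}$ that is tangent at $\beta^k$ and has Hessian

$$H_k=X^TX/m_k+\lambda\operatorname{diag}\big(1/\max\{|\beta^k_j|,\delta_k\}\big)$$

(MMKJ, Lemmas 2 and 3). Minimizing the majorant along a line gives, for every $v\ne0$,

$$f_{\delta_k}(\beta^k)-f_{\delta_k}(\beta^{k+1})\ge\frac{\langle\nabla f_{\delta_k}(\beta^k),v\rangle^2}{2\langle v,H_kv\rangle}. \tag{5}$$

In particular, $f_{\delta_k}(\beta^k)$ is nonincreasing whenever $\delta_k$ is.

Let $\sigma_s(\beta)$ be the $\ell_1$ distance from $\beta$ to the $s$-sparse vectors. The smoothing rule of MMKJ is

$$\delta_k=\min\Big\{\delta_{k-1},\ \frac{\alpha\,h(\beta^k)}{\lambda(p+1)}\Big\},\qquad h(\beta)=\|y-X\beta\|+\lambda\sigma_s(\beta),\qquad\delta_{-1}=\infty. \tag{6}$$

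Their main theorem uses $\alpha=1$, and their experiments also use $\alpha=1/2$. We allow any $\alpha\in(0,1]$. A *limit point* always means a cluster point of the iteration (4), (6). The starting point is arbitrary and may depend on the data.

**Definition 2** (Foucart and Rauhut, 2013) *The matrix $X$ has the robust null space property (NSP) of order $s$ with constants $\rho,\tau$ if $\|v_S\|_1\le\rho\|v_{S^c}\|_1+\tau\|Xv\|$ for all $v\in\mathbb R^p$ and all $|S|\le s$.*

We use two conditions.

- **(A)** $X$ has the NSP of order $s$ with $\rho=1/6$ and a constant $\tau$ such that $\lambda\tau\le1/6$.
- **(N)** $\|X^Te\|_\infty\le\frac\lambda2\|e\|$.

Under (A) and with $\alpha=1$, MMKJ (Theorems 9 and 27) show that the objective gap contracts by a factor $1-\Omega(1/p)$ per step until

$$\|\beta^k-\beta_*\|_1\le18\big(\sigma_s(\beta_*)+\|e\|/\lambda\big). \tag{7}$$

Good normalized designs have $\tau\asymp\sqrt s$. Condition (N) is the property of Gaussian noise responsible for (2).

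Our first lemma is a form of the usual oracle inequalities that holds at every point, not only at the minimizer.

**Lemma 3** *Let $y=X\beta_*+e$, where $\beta_*$ need not be sparse, and assume (A). Put*

$$\eta=\begin{cases}\lambda\sigma_s(\beta_*)+\lambda^2\tau^2\|e\|&\text{if (N) holds},\\ \lambda\sigma_s(\beta_*)+\|e\|&\text{otherwise.}\end{cases}$$

*For any $\beta$, let $v=\beta-\beta_*$, $r=y-X\beta$ and $\Gamma=7\big(f(\beta)-f(\beta_*)+3\eta\big)$. Then*

$$\lambda\|v\|_1\le2\Gamma,\qquad\|Xv\|^2\le\Gamma^2+2\|e\|\Gamma,\qquad\big|\|r\|-\|e\|\big|\le\Gamma. \tag{8}$$

*If $\beta_*$ is $s$-sparse and (N) holds, then also*

$$\inf_\beta h(\beta)\ge(1-3\lambda^2\tau^2)\|e\|. \tag{9}$$

Taking $\beta=\hat\beta$ in (8) recovers (1) and (2). Inequality (9) shows that rule (6) cannot reduce the smoothing parameter below about $\alpha\|e\|/(\lambda p)$. The next lemma describes where the iteration ends up as a result.

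**Lemma 4** *Suppose $\inf h>0$. Then the iterates are bounded, $\delta:=\lim\delta_k$ is positive, and every limit point $\bar\beta$ minimizes $f_\delta$ and satisfies*

$$\alpha\inf h\le\lambda(p+1)\delta\le\alpha h(\bar\beta). \tag{10}$$

*Put $r=y-X\bar\beta$ and $t=\lambda\max\{\|r\|,\lambda\delta\}$. Then*

$$\bar\beta=\theta+\delta z,\qquad X^Tr=tz,\qquad\|z\|_\infty\le1,\qquad\theta_jz_j=|\theta_j|\ \text{ for all }j, \tag{11}$$

*for some $\theta,z\in\mathbb R^p$, and*

$$\|r\|+\lambda\|\theta\|_1\le f(\beta_*)+\lambda\delta/2. \tag{12}$$

*If moreover (A) holds and $\beta_*$ is $s$-sparse, then $h(\bar\beta)\le\frac72\|e\|$.*

Both lemmas are proved in Appendix A. By (11), a limit point is the sum of a LASSO-type part $\theta$ and a ridge part $\delta z$. Each entry of the ridge part is tiny, but its $\ell_1$ norm can be of order $\alpha\sigma/\lambda$. In Section 4 the ridge part absorbs the signal, and in Section 5 it fits the noise.

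## 3. Related works

**Theory for the square-root LASSO.** Bounds of type (2) are due to Belloni et al. (2011), Sun and Zhang (2012) and Stucky and van de Geer (2017). The prediction rate at $\lambda_0$ is minimax up to replacing $\log p$ by $\log(p/s)$ (Raskutti et al., 2011). The $\ell_1$ bound in (1) is due to Petersen and Jung (2021). Lemma 3 follows the arguments of these works.

**Convergence of IRLS.** Smoothing rules based on the best $s$-term approximation go back to Daubechies et al. (2010) and Aravkin et al. (2019). Global linear rates are known for basis pursuit (Kümmerle et al., 2021), robust regression (Mukhoty et al., 2019; Peng et al., 2022) and nuclear norm minimization (Kümmerle et al., 2026). Ba et al. (2013) give upper bounds on the recovery error under bounded noise. The closest work to ours is MMKJ, from which we take the algorithm and the descent estimate (5). We know of no earlier lower bound or exact formula for the statistical error of their method.

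**Huber penalties.** The splitting in (11) is that of the lava estimator of Chernozhukov et al. (2017), which is designed for signals having a sparse and a dense part. Ćevid et al. (2020) use the fact that its ridge part absorbs the leading singular directions of the design. Our worst-case example exploits the same effect. Here, however, the signal has no dense part, and the ridge parameter is set by the trajectory of the algorithm.

**Convergence to statistical precision.** Agarwal et al. (2012) proved linear convergence up to the statistical error for gradient methods, and Li et al. (2020) analyzed proximal methods for the square-root LASSO. Both rely on restricted strong convexity and smoothness. The idea of reducing the IRLS smoothing parameter when the iteration slows down appears in Chartrand and Yin (2008), Voronin and Daubechies (2015) and Mukhoty et al. (2019). Section 6 uses this idea. What is new there is the guarantee (2), reached at a global linear rate under (A) and (N) alone.

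## 4. Worst-case error under the null space property

The two lemmas give an upper bound for every design that satisfies (A).

**Proposition 5** *Assume (A) and (N), with $e\neq0$ and $\beta_*$ $s$-sparse. Every limit point satisfies*

$$\|\bar\beta-\beta_*\|_1\le42(\alpha+\lambda^2\tau^2)\frac{\|e\|}{\lambda},\qquad\|X(\bar\beta-\beta_*)\|^2\le500(\alpha+\lambda^2\tau^2)\|e\|^2 .$$

The terms containing $\lambda^2\tau^2$ are those of (2). Our first main result shows that the terms containing $\alpha$ are necessary whenever they dominate. From now on, asymptotic statements refer to the regime

$$n\to\infty,\qquad p/n\to\infty,\qquad s\ge1,\qquad s\log p=o(n),\qquad e\sim N(0,\sigma^2I_n/n),\quad\sigma>0. \tag{13}$$

"With high probability" means with probability tending to one.

**Theorem 6** *Assume (13). Let $\lambda\ge\lambda_0$ and $\alpha\in(0,1]$ be deterministic sequences with $s\lambda^2=o(\alpha)$, and put*

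$$\beta_*=(b,0,\dots,0)^T,\qquad b=\frac{\alpha\sigma}{2000\,\lambda}.$$

*For large $n$ there is a deterministic design $X$, depending on $\lambda$ and $\alpha$, whose column norms lie in $[0.99,1]$ and which satisfies (A) with $\tau=6\sqrt s$, such that the following holds. With high probability (N) is satisfied, and every limit point obeys*

$$|\bar\beta_1|=o(b/s),\qquad\bar\beta_i\le-\frac b{3s}\quad(i=2,\dots,s+1),\qquad\|X(\bar\beta-\beta_*)\|\ge(1-o(1))\frac{\sqrt\alpha\,\sigma}{2000}.$$

The proof is in Appendix B. The design has many features that are weakly correlated with the true one. Under the $\ell_1$ penalty it is expensive to imitate the true feature with them. Under the smoothed penalty it is cheap, because each of them receives a coefficient smaller than $\delta$.

The theorem has three consequences.

- For $\alpha=1$, the term $\|e\|/\lambda$ in (7) is attained up to a constant by Gaussian noise, even in the $\ell_\infty$ norm. On the same data the square-root LASSO has $\ell_1$ error $o(b)$.
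- Keeping the $s$ largest coefficients and refitting does not help, since the only true variable is not among them.
- No fixed multiplier $\alpha$ repairs the rule. For $\lambda\ge\lambda_0$, the limit points satisfy (2) on all normalized designs obeying (A) with $\tau=6\sqrt s$ exactly when $\alpha=O(s\lambda^2)$.

## 5. Exact error for Gaussian designs

The design in Theorem 6 is chosen against the algorithm. We now take $X$ with independent $N(0,1/n)$ entries, independent of $e$, as in the experiments of MMKJ. Throughout this section $\alpha\in(0,1]$ is fixed and $\beta_*$ is deterministic. The proofs are in Appendix C.

**Theorem 7** *Assume (13), and let $\beta_*$ have exactly $s$ nonzero entries, each of absolute value at least $\sigma$.*

1. *Let $\lambda_1=o(1/\sqrt s)$. With high probability, uniformly over $\lambda\in[\lambda_0,\lambda_1]$ and over all limit points,*

$$\|X(\bar\beta-\beta_*)\|^2=(1+o(1))\,\sigma^2\Big(s\lambda^2+\frac{\alpha^2}{n^2\lambda^4}\Big), \tag{14}$$

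$$\|\bar\beta-\beta_*\|_1=(1+o(1))\sqrt{\frac2\pi}\,\frac{\alpha\sigma}{\lambda^2\sqrt n}+O(s\lambda\sigma), \tag{15}$$

$$\|y-X\bar\beta\|=\|e\|-(1+o(1))\frac{\alpha\sigma}{n\lambda^2}+O(s\lambda^2\sigma). \tag{16}$$

2. *If $s\log^3p=o(n)$, then with high probability*

$$\inf\|X(\bar\beta-\beta_*)\|^2=(3+o(1))\,\sigma^2\Big(\frac{\alpha s}{2n}\Big)^{2/3},$$

*where the infimum is over all $\lambda>0$, all starting points and all limit points.*

The first term in (14) is the usual shrinkage bias. The second arises because the ridge part fits the fraction $\alpha/(n\lambda^2)$ of the noise vector. At $\lambda_0$ this fraction is $\alpha/(9\log p)$, however large $n$ is. By (16), the same error appears when the residual is used to estimate $\sigma$.

Increasing $\lambda$ trades the second term against the first, which leads to the exponent $2/3$. Part 2 bounds every method of selecting $\lambda$, including cross-validation and methods that know $\beta_*$.

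Theorems 6 and 7 concern limit points. For $\lambda$ of the standard order, early stopping does not restore (2) either.

**Theorem 8** *Assume (13) and $s\log^3p=o(n)$. Let $\beta_*$ be $s$-sparse, and let $\lambda/\lambda_0$ stay in a compact subset of $(0,\infty)$. There is a constant $c>0$, depending only on this set and on $\alpha$, such that with high probability, for every starting point and every $k\ge1$,*

$$\|\beta^k-\beta_*\|_1\ge c\,\sigma\sqrt n/\log p .$$

*Every such iterate that satisfies (7) also has $\|X(\beta^k-\beta_*)\|\ge c\,\sigma/\log p$.*

This range of $\lambda$ contains the value that MMKJ quote for random noise at a fixed confidence level. The theorem applies even when the algorithm is started at the exact square-root LASSO solution.

## 6. Global linear convergence to the statistical precision

Rule (6) uses the residual as a measure of the remaining optimization error. With noise, the residual stays near $\|e\|$ even when that error is much smaller. The following rule uses the decrease of the objective instead.

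**Algorithm 1** IRLS with smoothing controlled by the decrease of the objective

> **Input:** $X$, $y\neq0$, $\lambda>0$, any $\beta^0$. Set $\delta_0=f(\beta^0)/(\lambda(p+1))$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Compute $\beta^{k+1}$ by (4).
> 2. If $f_{\delta_k}(\beta^k)-f_{\delta_k}(\beta^{k+1})<\lambda\delta_k/12000$, set $\delta_{k+1}=\delta_k/2$. Otherwise set $\delta_{k+1}=\delta_k$.

**Theorem 9** *Let $y=X\beta_*+e\ne0$ with arbitrary $\beta_*$ and $e$. Assume (A), and let $\eta$ be as in Lemma 3. Put*

$$\Gamma_k=42\big(\eta+2^{-\lfloor k/K\rfloor}f(\beta^0)\big),\qquad K=24000(p+1).$$

*Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

$$\lambda\|\beta^k-\beta_*\|_1\le2\Gamma_k,\qquad\|X(\beta^k-\beta_*)\|^2\le\Gamma_k^2+2\|e\|\Gamma_k .$$

The proof is in Appendix D. For arbitrary noise, the theorem recovers the rate of MMKJ and the bound (7), up to absolute constants. If $\beta_*$ is $s$-sparse, $e\ne0$ and (N) holds, then after $O\big(p\log(2+f(\beta^0)/\eta)\big)$ steps all iterates satisfy

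$$\|\beta^k-\beta_*\|_1\lesssim\lambda\tau^2\|e\|,\qquad\|X(\beta^k-\beta_*)\|^2\lesssim\lambda^2\tau^2\|e\|^2 .$$

For $\tau=O(\sqrt s)$ this is (2). The algorithm does not need to know $s$ or which of the two noise regimes applies.

## 7. Conclusion

The error guarantee of tuning-free IRLS for the square-root LASSO cannot be improved by assuming Gaussian noise. In the regimes studied here, the worst-case error has the same order as under adversarial noise, and on Gaussian designs optimal tuning gives the squared prediction rate $(s/n)^{2/3}$. Both effects come from a smoothing parameter that stops decreasing too early, and a change of the smoothing rule removes them.

Our lower bounds are asymptotic. We have not optimized the constants in Theorems 6 and 9, and we have not tested Algorithm 1 numerically. We leave open the exact error when $p$ is proportional to $n$, and the corresponding questions for group and low-rank penalties.

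## References

A. Agarwal, S. Negahban, and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 40(5), 2012.

A. Aravkin, J. V. Burke, and D. He. IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095, 2019.

D. Ba, B. Babadi, P. L. Purdon, and E. N. Brown. Convergence and stability of iteratively re-weighted least squares algorithms. *IEEE Trans. Signal Process.*, 62(1), 2013.

A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4), 2011.

D. Ćevid, P. Bühlmann, and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.*, 21, 2020.

R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. *ICASSP*, 2008.

V. Chernozhukov, C. Hansen, and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45(1), 2017.

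I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 63, 2010.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.

X. Li, H. Jiang, J. Haupt, R. Arora, H. Liu, M. Hong, and T. Zhao. On fast convergence of proximal algorithms for SQRT-Lasso optimization: Don't worry about its nonsmooth loss function. *UAI*, PMLR 115, 2020.

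C. Mayrink Verdun, O. Melnyk, F. Krahmer, and P. Jung. Fast, blind, and accurate: Tuning-free sparse regression with global linear convergence. *COLT*, 2024.

B. Mukhoty, G. Gopakumar, P. Jain, and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*, 2019.

L. Peng, C. Kümmerle, and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*, 2022.

H. B. Petersen and P. Jung. Robust instance-optimal recovery of sparse signals at unknown noise levels. *Inf. Inference*, 11(3), 2021.

Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 51, 2014.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11, 2010.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57(10), 2011.

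B. Stucky and S. van de Geer. Sharp oracle inequalities for square root regularization. *J. Mach. Learn. Res.*, 18, 2017.

T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika*, 99(4), 2012.

S. Voronin and I. Daubechies. An iteratively reweighted least squares algorithm for sparse regularization. arXiv:1511.08970, 2015.

## Appendix A. Proofs of Lemmas 3 and 4 and Proposition 5

**Proof of Lemma 3.** Write $V=\lambda\|v\|_1$, $E=\|Xv\|$ and $\chi=\lambda\tau\le1/6$. Rearranging the NSP gives

$$\lambda\|v_S\|_1\le\tfrac17V+\tfrac67\chi E\qquad\text{for all }|S|\le s. \tag{17}$$

If $S$ indexes the $s$ largest entries of $\beta_*$ in absolute value, then $\|\beta\|_1-\|\beta_*\|_1\ge\|v\|_1-2\|v_S\|_1-2\sigma_s(\beta_*)$. Hence

$$f(\beta)-f(\beta_*)+2\lambda\sigma_s(\beta_*)\ge\Psi:=\|r\|-\|e\|+\tfrac57V-\tfrac{12}7\chi E .$$

Suppose first that (N) fails or $e=0$. From $\|r\|\ge E-\|e\|$ we get $\Psi\ge\frac57(E+V)-2\|e\|$. Thus $E+V\le\Gamma$, which implies (8).

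Now suppose that (N) holds and $e\neq0$. Put

$$D=\|r\|-\frac{\langle e,r\rangle}{\|e\|}\ge0,\qquad M=D+V/2 .$$

Since $r=e-Xv$, we have the identities

$$\|r\|-\|e\|=D-\frac{\langle e,Xv\rangle}{\|e\|},\qquad E^2=(\|r\|-\|e\|)^2+2\|e\|D .$$

By (N), $|\langle e,Xv\rangle|/\|e\|\le V/2$. So (8) holds with $M$ in place of $\Gamma$, and $E\le M+\sqrt{2\|e\|D}$. Using $\frac{12}7\chi\sqrt{2\|e\|D}\le\frac47D+\frac{18}7\chi^2\|e\|$, we obtain

$$\Psi\ge D+\tfrac3{14}V-\tfrac27M-\tfrac47D-\tfrac{18}7\chi^2\|e\|\ge\tfrac17M-3\chi^2\|e\| .$$

Therefore $M\le\Gamma$, which proves (8).

For (9) we may assume $e\neq0$. Let $S$ be the support of $\beta_*$, and let $S'$ index the $s$ largest entries of $\beta$ in absolute value. Then $\sigma_s(\beta)\ge\|v\|_1-\|v_S\|_1-\|v_{S'}\|_1$. Applying (17) to both sets gives $h(\beta)-\|e\|\ge\Psi\ge-3\chi^2\|e\|$. □

**Proof of Lemma 4.** The iterates are bounded because $\lambda\|\beta^k\|_1\le f_{\delta_k}(\beta^k)\le f_{\delta_0}(\beta^0)$. Rule (6) gives $\alpha\inf h\le\lambda(p+1)\delta_k\le\alpha h(\beta^k)$. Passing to the limit yields (10) and $\delta>0$.

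The matrices $H_k$ are therefore uniformly bounded. The left-hand sides of (5) are summable, so choosing $v$ to be the gradient shows that $\nabla f_{\delta_k}(\beta^k)\to0$. The gradient is jointly continuous in $\beta$ and $\delta>0$. Hence $\nabla f_\delta(\bar\beta)=0$, and $\bar\beta$ minimizes $f_\delta$. With $z_j=\bar\beta_j/\max\{|\bar\beta_j|,\delta\}$ and $\theta=\bar\beta-\delta z$, this gives (11).

Since $j_\delta(\bar\beta_j)=|\theta_j|+\frac\delta2(1+z_j^2)$, inequality (3) yields

$$\|r\|+\lambda\|\theta\|_1+\tfrac12\lambda p\delta\le f_\delta(\bar\beta)\le f_\delta(\beta_*)\le f(\beta_*)+\tfrac12\lambda(p+1)\delta ,$$

which is (12).

For the last claim, let $S$ be the support of $\beta_*$, $v=\bar\beta-\beta_*$ and $L=\|r\|+\lambda\|v_{S^c}\|_1\ge h(\bar\beta)$. By (A) and $\|Xv\|\le\|r\|+\|e\|$, we have $\lambda\|v_S\|_1\le\frac16(L+\|e\|)$. Consequently

$$\tfrac56L-\tfrac76\|e\|\le f(\bar\beta)-f(\beta_*)\le\tfrac12\lambda(p+1)\delta\le\tfrac12L ,$$

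and $L\le\frac72\|e\|$. □

**Proof of Proposition 5.** By (9), Lemma 4 applies and gives $f(\bar\beta)-f(\beta_*)\le\frac12\lambda(p+1)\delta\le\frac74\alpha\|e\|$. So $\Gamma\le21(\alpha+\lambda^2\tau^2)\|e\|$ in Lemma 3. Both bounds follow from (8) and $\alpha+\lambda^2\tau^2\le37/36$. □

## Appendix B. Proof of Theorem 6

The iteration is equivariant under a common rescaling of $y$ and $\beta^0$, so we set $\sigma=1$ here and in Appendix C. All inequalities are for large $n$.

We use Theorem 1 of Raskutti et al. (2010). If $W\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries, then with probability at least $1-C\exp(-cn)$, for absolute constants $C,c>0$,

$$\|v\|\le4\|Wv\|+36\sqrt{\log p/n}\,\|v\|_1\qquad\text{for all }v. \tag{18}$$

**Part I: The design.** Let $q=p-s-1$. Fix a matrix $W\in\mathbb R^{(n-s-2)\times q}$ that satisfies (18) for its own dimensions, has all column norms $1+o(1)$, and has $\|W\mathbf 1\|\le2\sqrt q$. A normalized Gaussian matrix has these properties with high probability. Put

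$$Z=0.99\,W,\qquad a=\frac1{12},\qquad\ell=a\Big(1,\frac1{2s},\dots,\frac1{2s}\Big)^T\in\mathbb R^{s+1},\qquad\ell_0=\frac{a\lambda}{\sqrt\alpha}=o(1),$$

and

$$X=\begin{pmatrix}I_{s+1}&\ell\,\mathbf 1^T\\0&\ell_0\mathbf 1^T\\0&Z\end{pmatrix}.$$

The three row blocks carry the subscripts $J$, $0$ and $Z$. The two column blocks are $J=\{1,\dots,s+1\}$ and $B$. Columns in $J$ have norm one. Columns in $B$ have squared norm $\|\ell\|^2+0.9801+o(1)\in[0.986,0.99]$.

For any $v$ and $|S|\le s$, the first row block and (18) give

$$\|v_{S\cap J}\|_1\le\sqrt s\,\|Xv\|+\|\ell\|_1\|v\|_1,\qquad\|v_{S\cap B}\|_1\le4.05\sqrt s\,\|Xv\|+o(1)\|v\|_1 .$$

As $\|\ell\|_1=1/8$, it follows that $\|v_S\|_1\le\frac17\|v\|_1+5.05\sqrt s\,\|Xv\|$. This implies the NSP with $\rho=1/6$ and $\tau=6\sqrt s$. Since $\lambda\tau\to0$, condition (A) holds.

Let $\epsilon=(\log p)^{-1/4}$. With high probability, $\|e\|$ and $\|e_Z\|$ are $1+o(1)$, and

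$$\max\{\|X^Te\|_\infty,\|Z^Te_Z\|_\infty,|e_0|\}\le0.48\lambda,\qquad\|Z^Te_Z\|\le\tfrac12\epsilon\lambda\sqrt q. \tag{19}$$

The first bound is a Gaussian union bound, using $0.48\cdot3>\sqrt2$. The second is Markov's inequality, using $\mathbb E\|Z^Te_Z\|^2\le q/n$ and $n\lambda^2\ge9\log p$. We work on this event, which implies (N).

**Part II: The smoothing parameter and the residual.** Let $\bar\beta$ be a limit point, with the notation of Lemma 4. By (9) and Lemma 4,

$$0.9\,\alpha/\lambda\le q\delta\le4\alpha/\lambda. \tag{20}$$

In particular $\lambda\delta=o(1)$ and $\delta=o(b/s)$. Also $\lambda=o(b/s)$, because $s\lambda^2=o(\alpha)$.

By (12), $\|r\|+\lambda\|\theta\|_1\le1.001$. On the other hand, $r_Z=e_Z-Z\bar\beta_B$, so (19) and (20) give

$$\|e_Z\|\|r\|\ge\|e_Z\|^2-\langle\theta_B+\delta z_B,Z^Te_Z\rangle\ge1-0.48\lambda\|\theta\|_1-o(1).$$

Combining the two inequalities gives $\|r\|\ge0.99$. Hence $t=\lambda\|r\|\in[0.99\lambda,1.001\lambda]$.

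**Part III: Two consequences of optimality.** Let $T=\sum_{j\in B}\bar\beta_j$. For $i\in J$, equation (11) reads $r_i=tz_i$, and (19) gives $|e_i|\le0.48\lambda$. Therefore

$$|\bar\beta_i-(\beta_*)_i+\ell_iT|=|e_i-r_i|\le2\lambda\qquad(i\in J). \tag{21}$$

On $B$, equation (11) reads

$$z_B=\zeta\mathbf 1+\frac{Z^Tr_Z}t,\qquad\text{where}\quad\zeta:=\langle\ell,z_J\rangle+\frac{\ell_0e_0}t-\frac{\ell_0^2T}t. \tag{22}$$

Note that $\ell_0e_0/t=o(1)$. Put $\psi=\|z_B\|/\sqrt q$. Averaging the entries of (22) gives

$$\psi\ge|\zeta|-\frac{\|Z\mathbf 1\|}{q\lambda}\ge|\zeta|-\epsilon .$$

Next, take the inner product of (22) with $\bar\beta_B=\theta_B+\delta z_B$. Since $\langle Z\bar\beta_B,r_Z\rangle\le\langle\bar\beta_B,Z^Te_Z\rangle$, the bounds (19) yield

$$\|\theta_B\|_1+q\delta\psi^2\le\zeta T+\|\theta_B\|_1+q\delta\psi\epsilon .$$

If $|\zeta|\ge a/3$, it follows that $\zeta T\ge q\delta\psi(\psi-\epsilon)\ge q\delta|\zeta|(|\zeta|-3\epsilon)$. Together with (20), this proves

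$$|\zeta|\ge\frac a3\quad\Longrightarrow\quad\operatorname{sgn}(\zeta)\,aT\ge\frac{a^2q\delta}4\ge\frac\alpha{640\lambda}>3b. \tag{23}$$

**Part IV: The true coefficient is lost.** Suppose $\theta_1>0$. Then $z_1=1$, so $\langle\ell,z_J\rangle\ge a/2$. Also $\bar\beta_1>0$, so (21) gives $aT\le2b$, and hence $\ell_0^2T/t\le a/900$. Thus $\zeta\ge a/3$, and (23) contradicts $aT\le2b$.

Therefore $\theta_1\le0$ and $\bar\beta_1\le\delta$. By (21),

$$aT\ge b-\delta-2\lambda=(1-o(1))b. \tag{24}$$

If $\theta_1<0$, then $z_1=-1$, and since $T>0$ we get $\zeta\le-a/2+o(1)$. Now (23) gives $T<0$, a contradiction. So $\theta_1=0$ and $|\bar\beta_1|\le\delta=o(b/s)$.

For $i=2,\dots,s+1$, (21) and (24) give $\bar\beta_i\le-aT/(2s)+2\lambda\le-b/(3s)$. Finally, the middle row of $X$ gives

$$\|X(\bar\beta-\beta_*)\|\ge\ell_0T\ge(1-o(1))\frac{\lambda b}{\sqrt\alpha}=(1-o(1))\frac{\sqrt\alpha}{2000}.\qquad\square$$

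## Appendix C. Proofs for Section 5

### C.1. Properties of the Gaussian design

Let $S$ be a deterministic set of size $s$ that contains the support of $\beta_*$, and put $d=X_S(X_S^TX_S)^{-1}\operatorname{sgn}((\beta_*)_S)$. With high probability the following hold, where each $o(1)$ is a deterministic null sequence.

- **(G1)** $\|v\|\le4\|Xv\|+12\lambda_0\|v\|_1$ for all $v$.
- **(G2)** $\frac npXX^T=I_n+o(1)$ and $X_S^TX_S=I_s+o(1)$ in operator norm.
- **(G3)** $\|X^Tx\|_1$ and $\|X_{S^c}^Tx\|_1$ both equal $(1+o(1))\sqrt{2/\pi}\,(p/\sqrt n)\|x\|$, uniformly in $x\in\mathbb R^n$.
- **(G4)** $\|e\|=1+o(1)$, $\|X^Te\|_\infty\le0.48\lambda_0$ and $\|X_S^Te\|=o(\lambda_0\sqrt s)$.
- **(G5)** $\|d\|\le(1+o(1))\sqrt s$ and $\|X_{S^c}^Td\|_\infty=o(1)$.

Property (G1) is (18). For (G2) and (G3), let $G$ be an $N\times m$ standard Gaussian matrix with $N\ge m$. Its singular values lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Moreover,

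$$\mathbb E\sup_{\|x\|=1}\big|\|Gx\|_1-\sqrt{2/\pi}\,N\big|\le4\sqrt{Nm}$$

(Plan and Vershynin, 2014, Lemma 2.1). These two facts give (G2) and (G3), since $s\ll n\ll p$.

For (G4), condition on $e$, and use a union bound and $\mathbb E\|X_S^Te\|^2=s/n$. For (G5), condition on $X_S$. The entries of $X_{S^c}^Td$ are then $N(0,\|d\|^2/n)$, and $s\log p=o(n)$.

The rest of the argument is deterministic. We fix an arbitrary sequence of realizations satisfying (G1)–(G5), along an arbitrary infinite set of $n$, together with arbitrary admissible choices of $\lambda$, starting point, and limit point or iterate. An asymptotic statement proved for all such sequences holds uniformly.

Since $\lambda_0\sqrt s\to0$, property (G1) implies the NSP with $\rho=1/6$ and $\tau=6\sqrt s$. It also gives

$$\|w\|\le5\|Xw\|+13\lambda_0\|w_{S^c}\|_1\qquad\text{for all }w. \tag{25}$$

Conditions (A) and (N) hold at $\lambda_0$. The function $h$ for the parameter $\lambda$ is at least $\min\{1,\lambda/\lambda_0\}$ times the function $h$ for $\lambda_0$. So by (9), Lemma 4 applies for every $\lambda>0$, and

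$$p\delta\ge(1-o(1))\,\frac{\alpha}{\max\{\lambda,\lambda_0\}}. \tag{26}$$

For a limit point we write $v=\bar\beta-\beta_*$, $w=\theta-\beta_*$ and $E=\|Xv\|$. Thus $v=w+\delta z$ and $w_{S^c}=\theta_{S^c}$.

### C.2. A lower bound for every $\lambda$

**Lemma 10** *Let $\beta_*$ be as in Theorem 7, and consider a sequence along which $E\to0$. If $\lambda<\lambda_0$ along the sequence, then $E\ge(1-o(1))\alpha/(9\log p)$. If $\lambda\ge\lambda_0$ along the sequence, then*

$$E^2\ge(1-o(1))\Big(s\lambda^2+\frac{\alpha^2}{n^2\lambda^4}\Big).$$

**Proof.** We have $\|r\|=1+o(1)$. Put

$$u=\frac r{\|r\|},\qquad\mu=\frac t{\|r\|}\ge\lambda,\qquad\omega=\frac{p\delta}{n\mu},$$

so that $X^Tu=\mu z$. We claim that

$$\omega\ge(1-o(1))\,\frac{\alpha}{n\max\{\lambda,\lambda_0\}^2}. \tag{27}$$

If $\mu=\lambda$, this follows from (26). Otherwise $t=\lambda^2\delta$, so $\omega=p\|r\|/(n\lambda^2)$, which is larger still.

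By (G2), $\delta Xz=(\delta/\mu)XX^Tu=\omega u+o(\omega)$, where the remainder is measured in Euclidean norm. Hence

$$Xv=Xw+\omega u+o(\omega). \tag{28}$$

*The two terms do not cancel.* By (G2) and (G4), $\mu\|z_S\|=\|X_S^Tu\|=o(1)$. Also $\|z_S\|\le\sqrt s$. Using one of these bounds for each term of (25), we obtain

$$\begin{aligned}\langle Xw,u\rangle&=\mu\|w_{S^c}\|_1+\mu\langle w_S,z_S\rangle\\&\ge\mu\|w_{S^c}\|_1-5\mu\|z_S\|\|Xw\|-13\lambda_0\sqrt s\,\mu\|w_{S^c}\|_1\\&\ge\tfrac12\mu\|w_{S^c}\|_1-o(\|Xw\|).\end{aligned}$$

Together with (28), this gives in turn

$$E^2\ge(1-o(1))(\|Xw\|^2+\omega^2),\qquad\langle Xv,u\rangle\ge\omega-o(E),\qquad\mu\|w_{S^c}\|_1\le3E. \tag{29}$$

The first inequality and (27) settle the case $\lambda<\lambda_0$.

*The shrinkage bias.* Let $\lambda\ge\lambda_0$, and put $\epsilon=(\lambda_0\sqrt s)^{1/2}\to0$. If $\mu\sqrt s\le\epsilon E$, then $s\lambda^2=o(E^2)$, and the claim follows from (27) and (29).

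Otherwise, (29) gives $\lambda_0\|w_{S^c}\|_1\le3\epsilon$, so $\|w\|=o(1)$ by (25). The nonzero entries of $\beta_*$ have size at least one. Hence $\theta$ has the signs of $\beta_*$ on $S$, and $\|z_S\|=\sqrt s$. Let $P$ be the orthogonal projection onto the range of $X_S$. From $X_S^TXv=X_S^Te-tz_S$, (G2) and (G4), we get

$$\|PXv\|\ge(1-o(1))\lambda\sqrt s .$$

The operator norm of $P+uu^T$ is at most $1+\|Pu\|=1+o(1)$. Therefore

$$(1+o(1))E^2\ge\|PXv\|^2+\langle Xv,u\rangle^2\ge(1-o(1))s\lambda^2+\omega^2-o(E^2),$$

and (27) completes the proof. □

### C.3. Proof of Theorem 7

Let $\lambda\in[\lambda_0,\lambda_1]$. Then (A) and (N) hold, and $\lambda\tau\to0$.

**Part I: The limiting smoothing parameter.** Lemma 4 gives $\lambda p\delta\le4$. By (11) and (G2),

$$\|\delta Xz\|=\frac\delta t\|XX^Tr\|=O\Big(\frac1{n\lambda^2}\Big)=o(1).$$

With (12), this shows $f(\theta)\le\|r\|+\|\delta Xz\|+\lambda\|\theta\|_1\le f(\beta_*)+o(1)$. Lemma 3, applied at $\theta$, gives $\|Xw\|=o(1)$ and $\lambda\|w\|_1=o(1)$. Thus $E\to0$.

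It follows that $\|r\|=1+o(1)>\lambda\delta$. In the notation of Lemma 10, we therefore have $\mu=\lambda$, $t=(1+o(1))\lambda$ and $\|u-e\|=o(1)$. By (G3),

$$\|z\|_1=(1+o(1))\sqrt{\frac2\pi}\,\frac p{\lambda\sqrt n}=o(p). \tag{30}$$

So $h(\bar\beta)\le\|r\|+\lambda\|w\|_1+\lambda\delta\|z\|_1=1+o(1)$. Combining (10) and (26), we conclude that

$$\lambda p\delta=(1+o(1))\alpha,\qquad\omega=(1+o(1))\frac\alpha{n\lambda^2}. \tag{31}$$

**Part II: The error of $\theta$.** By (28), $Xv=Xw+\omega e+g$ for a vector $g$ with $\|g\|=o(\omega)$. Equivalently, $Xw=(1-\omega)e-g-r$. Taking the inner product with $Xw$ gives

$$\|Xw\|^2=(1-\omega)\langle w,X^Te\rangle-\langle Xw,g\rangle-t\langle w,z\rangle. \tag{32}$$

By (G4) and (25),

$$|\langle w,X^Te\rangle|\le(0.48+o(1))\lambda\|w_{S^c}\|_1+o(\lambda\sqrt s)\|Xw\|. \tag{33}$$

Each $z_j$ is a subgradient of the absolute value at $\theta_j$. Monotonicity of the subdifferential and (G5) give

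$$\langle w,z\rangle\ge\|w_{S^c}\|_1+\langle w_S,\operatorname{sgn}((\beta_*)_S)\rangle\ge(1-o(1))\|w_{S^c}\|_1+\langle Xw,d\rangle .$$

Inserting both estimates into (32) yields

$$\|Xw\|^2+\tfrac12\lambda\|w_{S^c}\|_1\le\big((1+o(1))\lambda\sqrt s+o(\omega)\big)\|Xw\| .$$

Put $R^2=s\lambda^2+\omega^2$. The last inequality and (33) imply

$$\|Xw\|^2\le s\lambda^2+o(R^2),\qquad\lambda\|w_{S^c}\|_1=O(R^2),\qquad|\langle Xw,e\rangle|=O(R^2). \tag{34}$$

**Part III: The three formulas.** Expanding $E^2=\|Xw+\omega e+g\|^2$ and using (34) and $\omega\to0$ gives $E^2\le(1+o(1))R^2$. With (31) and Lemma 10, this proves (14).

By (25) and (34),

$$\|w\|_1=O(\sqrt s\,R+R^2/\lambda)=O(s\lambda+\omega^2/\lambda).$$

Since $n\lambda^2\to\infty$, we have $\omega^2/\lambda=o(1/(\lambda^2\sqrt n))$. Now (15) follows from $v=w+\delta z$, (30) and (31).

Finally,

$$\|r\|^2=\|e\|^2-2\langle e,Xv\rangle+E^2=\|e\|^2-(2+o(1))\omega+O(s\lambda^2),$$

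which gives (16).

**Part IV: The best $\lambda$.** The function $s\lambda^2+\alpha^2/(n^2\lambda^4)$ has the minimum value $R_*^2=3(\alpha s/2n)^{2/3}$, attained at $\lambda_*=(2\alpha^2/(sn^2))^{1/6}$. If $s\log^3p=o(n)$, then

$$\lambda_*/\lambda_0\to\infty,\qquad s\lambda_*^2\to0,\qquad R_*=o(1/\log p).$$

So (14) applies at $\lambda_*$ and gives the upper bound in part 2.

For the lower bound, consider any sequence with $E\le R_*$. Then $E\to0$. The first case of Lemma 10 rules out $\lambda<\lambda_0$ for large $n$, and the second gives $E^2\ge(1-o(1))R_*^2$. □

### C.4. Proof of Theorem 8

Condition (A) holds because $\lambda\tau\to0$. We first compare $m_k$ with $\delta_k$, following a step in the proof of Theorem 27 of MMKJ. Fix $k\ge0$ and choose $i\le k$ with

$$\delta_k=\delta_i=\frac{\alpha h(\beta^i)}{\lambda(p+1)}.$$

By monotonicity and (3), $f(\beta^k)\le f(\beta^i)+\frac12h(\beta^i)$. Apply Lemma 3 with $\beta^i$ in place of $\beta_*$ and $y-X\beta^i$ in place of $e$. Then $\eta\le h(\beta^i)$, and (8) gives $\|y-X\beta^k\|\le26\,h(\beta^i)$. Hence $m_k\le26\,h(\beta^i)$, and

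$$\frac{\delta_k}{\lambda m_k}\ge\kappa:=\frac\alpha{26\lambda^2(p+1)} .$$

Now write $v=\beta^{k+1}-\beta_*$, $r=y-X\beta^{k+1}$, $E=\|Xv\|$ and $g=X^Tr$. The normal equations of (4) read

$$\beta_j^{k+1}=\kappa_jg_j,\qquad\kappa_j=\frac{\max\{|\beta_j^k|,\delta_k\}}{\lambda m_k}\ge\kappa. \tag{35}$$

If $\|r\|\ge1/2$, then (35) and (G3) give

$$\|v\|_1\ge\kappa\|g_{S^c}\|_1\ge\frac\alpha{100\lambda^2\sqrt n}.$$

If $\|r\|<1/2$, then

$$\tfrac12-o(1)\le\langle e,e-r\rangle=\langle X^Te,v\rangle\le0.48\lambda_0\|v\|_1,$$

so $\|v\|_1\ge1/\lambda_0$. In both cases $\|v\|_1\ge c\sqrt n/\log p$.

For the prediction error we may assume $E\le1/\log p$, so that $\|r\|=1+o(1)$. If the iterate satisfies (7), then $\|v\|=O(1)$ by (G1). By (G2) and (G4),

$$\|g_S\|\le2E+\lambda_0\sqrt s,\qquad\|g_{S^c}\|^2=(1+o(1))\,p/n .$$

Using (35), we obtain

$$E\|r\|\ge\langle v,g\rangle\ge\kappa\|g_{S^c}\|^2-\|v\|\|g_S\|\ge\frac\alpha{27n\lambda^2}-O(E+\lambda_0\sqrt s).$$

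Since $n\lambda^2\asymp\log p$ and $\lambda_0\sqrt s=o(1/\log p)$, this gives $E\ge c/\log p$. □

## Appendix D. Proof of Theorem 9

Let $\xi_k=\lambda\delta_k$ and $\Delta_k=f_{\delta_k}(\beta^k)-f(\beta_*)$. The sequence $\Delta_k$ is nonincreasing.

**Part I: A large gap forces progress.** Suppose that

$$\Delta_k\ge\max\{(p+1)\xi_k,\,3\eta\}. \tag{36}$$

Let $v=\beta^k-\beta_*$ and $r=y-X\beta^k$. Convexity and (3) give

$$\langle\nabla f_{\delta_k}(\beta^k),v\rangle\ge f_{\delta_k}(\beta^k)-f_{\delta_k}(\beta_*)\ge\Delta_k/2>0 .$$

At $\beta^k$, Lemma 3 holds with $\Gamma\le14\Delta_k$. Since $\|e\|\le\|r\|+\Gamma$, it gives $\|Xv\|^2\le3\Gamma^2+2\|r\|\Gamma$. Therefore

$$\langle v,H_kv\rangle\le\frac{\|Xv\|^2}{\max\{\|r\|,\xi_k\}}+\frac{\lambda^2\|v\|_1^2}{\xi_k}\le\frac{7\Gamma^2}{\xi_k}+2\Gamma\le\frac{1400\,\Delta_k^2}{\xi_k},$$

where the last step uses $\Delta_k\ge\xi_k$. By (5), step $k$ decreases $f_{\delta_k}$ by at least $\xi_k/11200$. So the smoothing parameter is not halved at any step where (36) holds.

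**Part II: The smoothing parameter controls the gap.** We claim that for all $k$,

$$\Delta_k\le\max\{2(p+1)\xi_k,\,3\eta\}. \tag{37}$$

For $k=0$, this follows from (3) and $(p+1)\xi_0=f(\beta^0)$. A step without halving preserves (37). At a step with halving, (36) fails, so

$$\Delta_{k+1}\le\Delta_k<\max\{2(p+1)\xi_{k+1},\,3\eta\}.$$

**Part III: Counting the steps.** Suppose $\Delta_k>3\eta$. By monotonicity and (37), $0<\Delta_i\le2(p+1)\xi_i$ for all $i\le k$. If $i+K\le k$ and none of the steps $i,\dots,i+K-1$ halves the parameter, then

$$\Delta_{i+K}\le\Delta_i-K\xi_i/12000\le0,$$

which is impossible. Hence $\xi_k\le2^{-\lfloor k/K\rfloor}\xi_0$. In all cases, therefore,

$$f(\beta^k)-f(\beta_*)\le\Delta_k\le\max\big\{3\eta,\ 2\cdot2^{-\lfloor k/K\rfloor}f(\beta^0)\big\}.$$

So Lemma 3 holds at $\beta^k$ with $\Gamma\le\Gamma_k$, and (8) gives both claims. □
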